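# PARETO OPTIMALITY WITHOUT A HETEROGENEITY FLOOR IN FEDERATED MULTI-OBJECTIVE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated multi-objective alignment seeks one policy that balances several rewards across clients with different environments. Its theory usually assumes that the clients' transition kernels are within total variation $\epsilon_p$. It then delivers either stationarity, or optimality up to a residual that grows with $\kappa=\epsilon_p/(1-\gamma)$. We remove this residual under the total-variation assumption alone. For every fixed $\kappa$ and $\eta>0$, our algorithm **FedReplay** computes in quasi-polynomial time a shared policy that is $\eta$-Pareto-optimal among all history-dependent policies and loses at most $\eta$ against a given baseline on every objective. The horizon, the numbers of clients and objectives, and the differences in rewards and initial distributions are unrestricted. The assumption does not bound likelihood ratios, so an episode can identify its client outright, and evidence that looks like noise on arrival can later become decisive. Our main tool is a *replay principle*: the effect of a stretch of history on the optimal value is determined by a few exceptional transitions and a polylogarithmic sample of the actions taken. We also prove that quasi-polynomial time is necessary under the randomized Exponential Time Hypothesis.

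## 1 INTRODUCTION

A language model aligned through federated learning must serve clients who differ in their prompts, their evaluators, and the way their users respond. Anonymous (2027) models this as a family of multi-objective Markov decision processes with one shared policy. That work defines Pareto optimality as the goal and proves that its algorithm, FIRM, reaches a neighborhood of Pareto stationarity. The size of the neighborhood is controlled through the total-variation distance between client kernels. Global guarantees in single-objective federated reinforcement learning have a similar floor (Jin et al., 2022; Zhang et al., 2024; Labbi et al., 2026). This leaves a basic question: *Does closeness in total variation allow the true Pareto front to be approached to arbitrary accuracy?*

The difficulty is that the history of an episode carries evidence about which client is being served. Suppose that each step displays a uniform symbol from a large alphabet, replaced with probability $\epsilon_p$ by the client's name. No single symbol is conclusive, but a repeated symbol identifies the client, and any past symbol may be the one that repeats. A planner must choose actions for the evidence they produce before it knows which evidence will matter. Discretizing the posterior costs time exponential in the number of clients. Searching over histories costs time exponential in the horizon.

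**FedReplay** separates acting from planning. When acting, it keeps the evidence from every transition. When planning ahead, it keeps a short summary and regenerates the remaining evidence by independent simulation. The regenerated evidence can point to entirely different clients. We prove that it nevertheless has nearly the same optimal value.

The paper makes three contributions: 1) It gives a quasi-polynomial-time approximation scheme for the Pareto front under total-variation heterogeneity, with no residual term. 2) It proves the replay principle for optimal value functions under arbitrary adaptive action choices. 3) It rules out a polynomial-time scheme under the randomized Exponential Time Hypothesis (ETH), even for one objective.

**Additional Related Work.** Appendix A discusses earlier results and the origins of the techniques.

## 2 Problem Formulation

We use the model of Anonymous (2027), and also allow client-specific initial distributions.

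**Definition 2.1 (Client MOMDP).** Client $c\in[C]$ has a kernel $P_c$, an initial distribution $\rho_c$, and rewards $\mathbf r_c(s,a)\in[0,1]^M$ on common finite sets $\mathcal S,\mathcal A$. The discount factor is $\gamma\in(0,1)$.

**Global Multi-Objective Problem.** A shared policy chooses each action, possibly at random, from the states and actions seen so far. It observes neither $c$ nor the rewards. Its normalized returns are

$$\mathbf J^c(\pi)=(1-\gamma)\,\mathbb E_c^\pi\sum_{t\ge0}\gamma^t\mathbf r_c(s_t,a_t),\qquad \mathbf J(\pi)=\frac1C\sum_c\mathbf J^c(\pi).$$

**Definition 2.2 ($\eta$-Pareto optimality).** A policy is $\eta$-Pareto-optimal if no policy exceeds it by more than $\eta$ in every objective.

For a target $\mathbf u\in[0,1]^M$, define the margin

$$\operatorname{mar}_{\mathbf u}(\pi)=\min_{\lambda\in\Delta_M}\lambda^\top(\mathbf J(\pi)-\mathbf u).$$

A policy within $\eta$ of the largest margin is $\eta$-Pareto-optimal. If $\mathbf u=\mathbf J(\pi_0)$, it also loses at most $\eta$ against $\pi_0$ on every objective. Maximizing margins therefore protects any baseline and reaches every point of the Pareto front.

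We measure size by $N=\max\{16,\ CM|\mathcal S||\mathcal A|/(1-\gamma)\}$. Running time counts arithmetic operations and random draws.

## 3 FEDREPLAY ALGORITHM

Fix objective weights $\lambda$. Modify every client so that, after each action, it moves with probability $1-\gamma$ to an absorbing copy of $(s,a)$. This copy has terminal reward $r_c=\lambda^\top\mathbf r_c(s,a)$, and all other states have terminal reward zero. Stop after $H=Kn$ steps, divided into $K$ *epochs* of $n$ steps. Here $K$ is a constant and $n$ is a power of two.

**Client Weights.** Let $Y$ be the set of state–action pairs of the modified model, and let $P=C^{-1}\sum_cP_c$. Let $Z$ be the set of transitions $z=(y,s')$ with $P(z\mid y)>0$. Define $\ell(z)\in\mathbb R^C$ by

$$\ell_c(z)=P_c(z\mid y)/P(z\mid y)-1.$$

Products and absolute values of vectors are coordinatewise, and $\|\cdot\|$ is the $\ell_1$ norm. For a function $f$ on $Z$ and a multiset $\mathbf z$, write $f(\mathbf z)=\sum_{z\in\mathbf z}f(z)$.

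The exact likelihood ratio of an epoch is $\prod_{z\in\mathbf z}(1+\ell(z))$. We keep its first-order part and define, for $x\in\mathbb R^C$,

$$V_K(s,x)=\sum_cx_cr_c(s),\qquad V_i(s,x)=\max_\pi\mathbb E_P^\pi\,V_{i+1}\big(s',\,x(1+\ell(\mathbf z))\big).\tag{1}$$

Here $\mathbf z$ consists of the $n$ transitions of an epoch that starts at $s$ and ends at $s'$.

**Samples, Replays, and Reservoirs.** For a power of two $k$, divide the epoch into $\min(k,n)$ equal consecutive blocks.

- A *$k$-sample* $\sigma$ lists the pair $y_t$ played at one independent, uniformly random time in each block.
- A *replay* $\mathbf z'\sim\sigma$ consists of $n$ independent transitions. Those in block $h$ are drawn from $P(\cdot\mid\sigma_h)$. A replay need not be a feasible trajectory.
- A *reservoir* for a block stores one pair. At the $t$-th step of the block, after the action is chosen, the current pair overwrites it with probability $1/t$. Given $q$ independent reservoirs per block, *drawing $\sigma$ from the reservoirs* means choosing one of them uniformly and independently in each block.

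---

**Algorithm 1** FedReplay

**Parameters:** thresholds $\theta_0>\dots>\theta_B$ and integers $k,r,q$, chosen for each epoch in Appendix C.

**Plan$_i(s,x)$.** If $i=K$, return $V_K(s,x)$. Otherwise:

1. Put $\mu=\|x\|$ and $m(z)=\|x\ell(z)\|$. The subscripts $>\theta$ and $\le\theta$ select the transitions with $m(z)>\theta\mu$ and $m(z)\le\theta\mu$.
2. For every state $s'$, multiset $R$ of at most $r$ transitions, and $k$-sample $\sigma$, use Monte Carlo calls to Plan$_{i+1}$ to estimate
$$g(s',R,\sigma)=\frac1B\sum_{j=1}^B\mathbb E_{\mathbf z'\sim\sigma}V_{i+1}\Big(s',\,x\big(1+\ell(R_{>\theta_{j-1}})+\ell(\mathbf z'_{\le\theta_j})\big)\Big).$$
3. Form an MDP with dynamics $P$. Its state holds the time, the current state, the reservoirs, and the multiset $R$ of the first $r$ transitions with $m(z)>\theta_B\mu$. Its terminal payoff is the mean of the estimated $g$ over $\sigma$ drawn from the reservoirs.
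4. Return its optimal value and an optimal policy.

**Acting.** Start from $x=(\rho_c(s_0)/C)_c$. In epoch $i$, follow Plan$_i(s,x)$. Then set $x\leftarrow x(1+\ell(\mathbf z))$ using all transitions of that epoch.

**Conflict resolution.** The server updates one shared $\lambda$ by multiplicative weights and outputs the uniform mixture of the resulting policies.

---

## 4 Theoretical Analysis

### 4.1 Theoretical Setup and Assumptions

**Assumption 4.1 (Bounded Heterogeneity).** For all $c,c',s,a$,

$$\|P_c(\cdot\mid s,a)-P_{c'}(\cdot\mid s,a)\|_{\rm TV}\le\epsilon_p=\kappa(1-\gamma).$$

This is the kernel condition in Appendix I of Anonymous (2027). We assume nothing about mixing, coverage, common supports, or similarity of rewards.

**Theorem 4.2 (Pareto Optimality without a Floor).** *For every $\kappa>0$ and $\eta\in(0,1)$ there is a constant $a=a(\kappa,\eta)$ with the following property. Given models satisfying Assumption 4.1 and a target $\mathbf u$, FedReplay runs in time $\exp((\log N)^a)$. With probability at least $0.99$, it outputs a policy $\hat\pi$ with*

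$$\operatorname{mar}_{\mathbf u}(\hat\pi)\ \ge\ \sup_\pi\operatorname{mar}_{\mathbf u}(\pi)-\eta,$$

*where the supremum is over all history-dependent policies. Each action of $\hat\pi$ is computed within the same time bound. The result also holds with the $CM$ client-level returns in place of the $M$ global returns.*

**Theorem 4.3 (Quasi-Polynomial Time Is Necessary).** *Assume randomized ETH. There are constants $\eta_0,c_1>0$ such that no algorithm achieves this guarantee for $M=1$, $\kappa=1$ and $\eta=\eta_0$ in time $N^{\log N/(\log\log N)^{c_1}}$.*

The proofs are in Appendices C and D.

**Interpretation of the Bound.** Solving the averaged MDP guarantees error $O(\kappa)$, which is informative only for small $\kappa$. Theorem 4.2 reaches every fixed accuracy at every fixed $\kappa$, so heterogeneity affects only the running time. The client-level version prevents a good average from concealing harm to one client. Together, the two theorems show that the problem has quasi-polynomial complexity under randomized ETH.

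**Remark 4.4 (Unknown Models).** With a generative model, each client can estimate its kernel within total variation $\eta(1-\gamma)$, and its rewards within $\eta$, from polynomially many samples. This changes every policy's return by $O(\eta)$ and increases $\kappa$ by at most $2\eta$. Theorem 4.2 then applies to the estimates.

**Proof Sketch.** The linearization (1) costs $O(1/K)$. The main claim is that $V_i$ is *self-averaging*: when its argument is a sum of many small, adaptively generated increments, a replay from a short sample predicts its value. We prove this by backward induction.

The obstacle is that a small increment from one epoch can combine with a transition in the next to produce a large increment. We record these exceptional pairs explicitly and use the induction hypothesis to replay everything else. The next epoch then becomes a finite MDP that depends on the earlier evidence only through the arrival of exceptional pairs. Its Bellman updates have small second differences in that evidence. A replacement argument therefore applies to them, and hence to the optimal value.

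## 5 Conclusion

Closeness of client kernels in total variation suffices to approach the entire Pareto front in quasi-polynomial time. Under randomized ETH, it does not suffice for polynomial time.

**Limitations.** The result is a complexity theorem for tabular models. The exponent $a(\kappa,\eta)$ is very large and does not match the lower bound. The policy is history-dependent and consults the client models while acting. We make no claim of communication efficiency, and we do not analyze PPO.

## A Related Work

**1) Federated Multi-Objective Optimization.** Yang et al. (2023) and Askin et al. (2025) resolve conflicts at the server, while **FIRM** (Anonymous, 2027) resolves them at the clients. Their nonconvex guarantees concern stationarity. We obtain global optimality in FIRM's MOMDP model, at much greater computational cost.

**2) Federated RL.** Jin et al. (2022), Zhang et al. (2024), and Labbi et al. (2026) prove guarantees with a heterogeneity floor. The last of these also shows that an optimal shared policy may need to be non-stationary. Wang et al. (2024) reach stationary points under arbitrary heterogeneity, and Zhu et al. (2024) treat different rewards with identical kernels.

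**3) Latent MDPs.** Our scalar problem is planning in a latent, or multi-model, MDP, which is PSPACE-hard in general (Steimle et al., 2021). The closest positive results are quasi-polynomial planners for observable, separated, or decodable models (Golowich et al., 2022; Chen et al., 2024; Dobson et al., 2026). These require observations to be informative about the hidden state. Assumption 4.1 does not.

**4) Techniques.** Subsampling and the form of our lower bound follow the theory of free games (Aaronson et al., 2014). We also use Lindeberg replacement (Chatterjee, 2006), a gap between scales as in strong regularity (Alon et al., 2000), robust reservoir sampling (Ben-Eliezer & Yogev, 2020), and sparse sampling (Kearns et al., 2002). The reduction uses conditional disclosure of secrets (Gertner et al., 2000). The example in Section 1 is the needle problem from streaming (see Lovett & Zhang, 2023).

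## B Technical Foundations of the Analysis

### B.1 Preliminary Definitions

Enlarge $N$ polynomially so that it bounds $H$, $|Y|$ and $|Z|$.

A *stream* is a sequence $y_1,p_1,\dots,y_n,p_n$. Each $y_t\in Y$ is an arbitrary function of the past and of auxiliary randomness, and $p_t\sim P(\cdot\mid y_t)$. Write $\mathbf y=(y_t)$, and write $\mathbf p$ for the multiset of the $p_t$. Sampling times are independent of the stream. A $k$-sample can be obtained from any larger sample by independent subsampling.

For a function $\Phi$ on multisets, put $\bar\Phi(\sigma)=\mathbb E_{\mathbf p'\sim\sigma}\Phi(\mathbf p')$. This also defines $\bar\Phi(\mathbf y)$, because $\mathbf y$ is the $n$-sample.

A function $f\ge0$ on $Z$ has *mass at most $\mu$* if $n\sum_pP(p\mid y)f(p)\le\mu$ for every $y$. Suppose that $f$ and $f'$ have masses at most $\mu$ and $\mu'$, and that $f\le\tau$. Then every stream satisfies

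$$\Pr[f(\mathbf p)>2\mu+\tau L]\le e^{-L},\qquad \mathbb E[f'(\mathbf p)f(\mathbf p)]\le\mu'(\mu+\tau).\tag{2}$$

The first bound follows from $\mathbb Ee^{f(\mathbf p)/\tau}\le e^{2\mu/\tau}$. The second follows by separating equal and unequal times.

We also use Freedman's (1975) inequality. A martingale with increments bounded by $b$ and total conditional variance at most $v$ deviates by more than $\delta$ with probability at most $2\exp(-\delta^2/(2v+2b\delta/3))$.

### B.2 Replay for Smooth Functions

Put $\Delta_p\Phi(\mathbf p)=\Phi(\mathbf p+p)-\Phi(\mathbf p)$ and $D_y=\sum_pP(p\mid y)\Delta_p$. Call $\Phi$ *$\Lambda$-smooth with weight $m$* if, on every multiset,

$$|\Delta_p\Phi|\le m(p),\qquad|\Delta_pD_y\Phi|\le\Lambda m(p)/n.$$

Additive functions are $0$-smooth. Our other examples are *local sums* $\Phi=\sum_\omega\Phi_\omega$. In such a sum, $|\Delta_p\Phi_\omega|\le m_\omega(p)$, and $\Phi_\omega$ depends only on the points in a set $Z_\omega$ whose indicator has mass at most $\Lambda$. Since

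$$|\Delta_p\Delta_{p'}\Phi_\omega|\le2m_\omega(p)\mathbf 1\{p'\in Z_\omega\},$$

a local sum is $2\Lambda$-smooth with weight $\sum_\omega m_\omega$.

**Lemma B.1.** *There is an absolute constant $a_0$ with the following property. Let $\Phi$ be $\Lambda$-smooth with a weight $m$ of mass at most $1$, and let $Q\ge\max(\Lambda,\log N)$.*

*(a) If $k\ge Q^{a_0}$, then for each fixed $\mathbf y$, its $k$-sample satisfies $|\bar\Phi(\mathbf y)-\bar\Phi(\sigma)|\le1/Q$ with probability at least $1-e^{-Q}$.*

*(b) If $m\le Q^{-a_0}$, then every stream satisfies $|\Phi(\mathbf p)-\bar\Phi(\mathbf y)|\le1/Q$ with probability at least $1-e^{-Q}$.*

*Proof.* The operator $T_y=I+D_y$ averages over one added point, so it preserves smoothness. Every $F$ with the smoothness of $\Phi$ has $|D_yF|\le1/n$ and $|D_yD_{y'}F|\le\Lambda/n^2$.

Let $b$ be the block length, $I_h$ the $h$-th block, and $\mathbf p_t$ the first $t$ points. Put

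$$F_h=T_{\sigma_{h+1}}^b\cdots T_{\sigma_{n/b}}^b\Phi.$$

Then $F_{n/b}=\Phi$ and $F_0(\emptyset)=\bar\Phi(\sigma)$. Moreover,

$$|F_{h-1}-F_h-bD_{\sigma_h}F_h|\le\Lambda b(b-1)/n^2.$$

Telescoping $F_h(\mathbf p_{hb})$ gives $\Phi(\mathbf p)-\bar\Phi(\sigma)=S_1+S_2+S_3$, where

$$S_1=\sum_h\sum_{t\in I_h}(\Delta_{p_t}F_h-D_{y_t}F_h)(\mathbf p_{t-1}),$$

$$S_2=\sum_h\Big(\sum_{t\in I_h}D_{y_t}F_h-bD_{\sigma_h}F_h\Big)(\mathbf p_{(h-1)b}).$$

The remainder $S_3$ collects the second-order error above and the cost of moving $\mathbf p_{t-1}$ to the start of its block. Thus $|S_3|\le\Lambda(1+m(\mathbf p))/k$.

If $b=1$, then $S_2=S_3=0$. Otherwise, condition on the stream and reveal $\sigma$ from the last block to the first. Since $F_h$ depends only on later entries, the terms of $S_2$ are martingale differences bounded by $2/k$. Azuma's inequality gives $\Pr[|S_2|>\delta]\le2e^{-k\delta^2/8}$.

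For (a), let $\mathbf p$ be a replay of $\mathbf y$, and average over $\mathbf p$ with $\sigma$ fixed. Then $S_1$ vanishes, the terms of $S_2$ remain martingale differences with the same bound, and the remainder is at most $2\Lambda/k$.

For (b), let $k$ be polynomial in $Q$, large enough to control $S_2$ and $S_3$ and to apply (a) with $2Q$. Put $\theta=\max m$. By (2), $m(\mathbf p)\le3$ except with probability $e^{-1/\theta}$. For each of the at most $N^k$ values of $\sigma$, the sum $S_1$ is a martingale with increments at most $2\theta$ and total conditional variance at most $\theta$. Freedman's inequality and a union bound control all these sums once $1/\theta$ is a large enough power of $Q$. Finally, apply (a) conditionally on the stream. □

**Lemma B.2 (Replays Are Universal Predictors).** *Suppose that $\Phi$ varies by $O(N\mu)$ over multisets of $n$ points. Let $F(\sigma,\omega)$ be a function of a $k$-sample and independent randomness, such that every stream satisfies*

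$$\Pr[|\Phi(\mathbf p)-F(\sigma,\omega)|>\delta\mu]\le\beta.$$

*Then, for samples of any size $k'\ge k$, every stream satisfies*

$$\Pr[|\Phi(\mathbf p)-\bar\Phi(\sigma)|>3\delta\mu]=O(N\beta/\delta).$$

*Proof.* By including the subsampling in $\omega$, we may assume $k'=k$. A replay $\mathbf p'\sim\sigma$ is itself a stream, and its sample is $\sigma$. Hence $|\Phi(\mathbf p)-\Phi(\mathbf p')|\le2\delta\mu$ except with probability $2\beta$. By Jensen's inequality,

$$\mathbb E\big(|\Phi(\mathbf p)-\bar\Phi(\sigma)|-2\delta\mu\big)_+=O(N\mu\beta).$$

Markov's inequality completes the proof. □

### B.3 Samples That the Policy Can See

Samples are hidden from the policy, whereas the state of an MDP is visible to it. Reservoirs allow us to pass from one to the other.

**Lemma B.3.** *Let $L\ge\log N$, and consider at most $e^L$ functions $g$ of a $k$-sample, each varying by at most $1$. For some $q$ polynomial in $kL/\delta$, the following holds with probability at least $1-e^{-L}$, even if the stream depends on the reservoirs. For every $g$, its mean over $k$-samples of $\mathbf y$ is within $\delta$ of its mean over draws from the reservoirs.*

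*Proof.* Fix a block of length $b$, and a function $f$ obtained from some $g$ by fixing the entries of the other blocks. For a reservoir holding $e_t$ after $t$ steps, $tf(e_t)-\sum_{t'\le t}f(y_{t'})$ is a martingale. Its increments and its conditional variances are at most $b$.

Sum over the $q$ reservoirs, divide by $qb$, and reveal the coins one at a time. The result has increments and total conditional variance at most $1/q$. By Freedman's inequality and a union bound over at most $ke^LN^k$ choices, the two means of every such $f$ agree within $\delta/k$. Now replace the distributions of the blocks one at a time. □

## C Main Proof

Throughout, $O(\cdot)$ hides constants that depend only on $\kappa$ and $\eta$, except in $O(\eta)$, where the constant is absolute.

Given $\delta>0$ and $L\ge\log N$, call a quantity *moderate* if it is at most $L^a$ for some $a=a(\kappa,\eta,\delta)$. Let $L'$ be $L+10\log N$ plus a sufficiently large constant depending on $\kappa,\eta,\delta$. Let $B=\lceil1/\delta\rceil$.

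### C.1 Linearization

Put

$$H_0=\left\lceil\frac{\log(1/\eta)}{1-\gamma}\right\rceil,\quad\Gamma=4\kappa\big(1+\log(1/\eta)\big),\quad G=e^\Gamma,\quad K=\left\lceil\Gamma+\Gamma^2G/\eta\right\rceil.$$

If $H_0\le K$, dynamic programming over all histories of length $H_0$ takes polynomial time, and we use it in place of Plan. Otherwise, let $n$ be the least power of two with $H=Kn\ge H_0$.

Then $2\epsilon_pH\le\Gamma$, and each $|\ell_c|$ has mass at most $2\epsilon_pn\le\Gamma/K\le1$. By induction in (1), each $V_i(s,\cdot)$ is positively homogeneous and $G$-Lipschitz.

**Lemma C.1.** *For every policy, $\lambda^\top\mathbf J(\pi)$ is within $2\eta$ of its value in the model (1), summed over initial states $s$ with initial weights $(\rho_c(s)/C)_c$.*

*Proof.* Truncation costs at most $\gamma^H\le\eta$. Expand the likelihood ratio $\prod_t(1+\ell_c(z_t))$ over subsets of times. The model (1) omits exactly the subsets that meet some epoch at least twice. Under $P$, a subset of size $j$ contributes at most $(2\epsilon_p)^j$ in expected absolute value. The omitted terms therefore total at most

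$$K\binom n2(2\epsilon_p)^2(1+2\epsilon_p)^H\le\Gamma^2G/K\le\eta.\qquad\square$$

### C.2 Self-Averaging and Its Consequences

Let $\mathcal V_i$ be the class of functions

$$\Phi(\mathbf p)=V_i\big(s,\ x_0+\xi(\mathbf p)\big),$$

taken over all instances with the given $\kappa,\eta$. Here $\xi:Z\to\mathbb R^C$ is arbitrary, and comes with a vector $w\ge|x_0|$ such that each $|\xi_c|$ has mass at most $w_c$. The *weight* of $\Phi$ is $m(p)=\|\xi(p)\|$, and its *scale* is $\mu=\|w\|$. Thus $m$ has mass at most $\mu$.

Let $\mathcal V_i^+$ consist of finite sums of such functions, with weights and scales added. By homogeneity, it includes their averages.

**Definition C.2.** A class is *self-averaging* if, for every $\delta>0$, there is a constant $a\ge1$ with the following property. Whenever $L\ge\log N$, $m\le L^{-a}\mu$ and $k\ge L^a$, every stream satisfies

$$\Pr[|\Phi(\mathbf p)-\bar\Phi(\sigma)|>\delta\mu]\le e^{-L}.$$

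The next lemma removes the restriction to small weights. As before, subscripts compare $m(p)$ with a multiple of $\mu$.

**Lemma C.3 (Separation of Scales).** *Suppose that $\mathcal V_i$ is self-averaging. There are thresholds $1=\theta_0>\dots>\theta_B$ and a sample size $k$, with $1/\theta_B$ and $k$ moderate, such that the following holds. For any $\Phi\in\mathcal V_i$, put*

$$\Phi^\sigma(\mathbf p)=\frac1B\sum_{j=1}^B\mathbb E_{\mathbf p'\sim\sigma}\Phi\big(\mathbf p_{>\theta_{j-1}}+\mathbf p'_{\le\theta_j}\big).$$

*Then every stream satisfies*

$$\mathbb E\Big(|\Phi(\mathbf p)-\Phi^\sigma(\mathbf p)|-(G+1)\delta\big(\mu+m(\mathbf p)\big)\Big)_+\le e^{-L}\mu.$$

*Proof.* The ranges $(\theta_j\mu,\theta_{j-1}\mu]$ are disjoint. Deleting the points whose weight lies in the $j$-th range therefore changes $\Phi$ by at most $Gm(\mathbf p)/B$ on average over $j$.

Suppose that $\theta_{j-1}$ has been chosen. By (2), $\mathbf p_{>\theta_{j-1}}$ has at most $r=2/\theta_{j-1}+L'$ points, except with probability $e^{-L'}$. There are at most $(N+1)^r$ multisets $R$ of at most this size.

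For each fixed $R$, the function $\mathbf p\mapsto\Phi(R+\mathbf p_{\le\theta_j})$ lies in $\mathcal V_i$. It has scale $\mu+m(R)$ and weights at most $\theta_j\mu$. Put $L_j=L'+r\log(N+1)$ and $\theta_j=L_j^{-a}$, and take $k\ge\max_jL_j^a$. By a union bound, all these functions are within $\delta(\mu+m(R))$ of their replay means, except with probability $e^{-L'}$.

On the exceptional events, replaying the small points changes $\Phi$ by at most $2Gn\mu$. The choice of $L'$ absorbs this contribution. Since $B$ is constant, all parameters are moderate. □

**Lemma C.4 (Sums).** *If $\mathcal V_i$ is self-averaging, then so is $\mathcal V_i^+$.*

*Proof.* Let $\Phi=\sum_\omega\Phi_\omega$ have weights at most $\theta\mu$, where $1/\theta$ is a sufficiently large moderate number. Apply Lemma C.3 to each summand at its own scale, with $L'$ in place of $L$ and a common $k_0$-sample $\sigma_0$. Put $\Phi^{\sigma_0}=\sum_\omega\Phi_\omega^{\sigma_0}$.

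Sum the resulting bounds, and use Markov's inequality and (2). This gives $|\Phi(\mathbf p)-\Phi^{\sigma_0}(\mathbf p)|=O(\delta\mu)$, except with probability $O(e^{-L'}/\delta)$.

For each fixed value of $\sigma_0$, the summand $\Phi_\omega^{\sigma_0}$ depends only on the points with $m_\omega(p)>\theta_B\mu_\omega$. Thus $\Phi^{\sigma_0}$ is a local sum, and is $(2/\theta_B)$-smooth with weight $Gm$.

Apply both parts of Lemma B.1 to $\Phi^{\sigma_0}/(G\mu)$, with a union bound over the $N^{k_0}$ values of $\sigma_0$. For a larger moderate sample $\sigma_*$, every $\Phi^{\sigma_0}(\mathbf p)$ is then within $\delta\mu$ of its replay mean at $\sigma_*$. Take $\sigma_0$ to be a subsample of $\sigma_*$, apply Lemma B.2, and rescale $\delta$. □

### C.3 The Replay Principle

**Proposition C.5.** *Every $\mathcal V_i$, $0\le i\le K$, is self-averaging.*

*Proof.* The functions in $\mathcal V_K$ are additive, so Lemma B.1 applies to them. Suppose that $\mathcal V_{i+1}$ is self-averaging. Let $\Phi\in\mathcal V_i$, normalized so that $\mu=1$, and suppose that $m\le\theta$. Write $x(\mathbf p)=x_0+\xi(\mathbf p)$. Then

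$$\Phi(\mathbf p)=\max_\pi\mathbb E\,V_{i+1}(s',X),\qquad X=x(\mathbf p)\big(1+\ell(\mathbf z)\big),$$

where $\mathbf z$ is a second stream, generated by $\pi$.

Define

$$e(z)=\|w\ell(z)\|,\qquad e^+(z)=\max(1,e(z)),\qquad d(p,z)=\|\xi(p)\ell(z)\|.$$

The coordinatewise mass bounds give

$$\operatorname{mass}(e)\le1,\qquad\operatorname{mass}\big(d(p,\cdot)\big)\le m(p),\qquad\operatorname{mass}\big(d(\cdot,z)\big)\le e(z).\tag{3}$$

We use thresholds $1=\tau_0>\dots>\tau_B$. At level $j\in[B]$:

- A transition $z$ is *heavy* if $e(z)>\tau_{j-1}$, and *light* if $e(z)\le\tau_j$.
- A pair $(p,z)$ is *heavy* if $d(p,z)>\tau_{j-1}e^+(z)$, and *light* if $d(p,z)\le\tau_je^+(z)$.

Put

$$\zeta_j^{\mathbf p}(z)=\Big(x_0+\sum_{p\in\mathbf p:\ (p,z)\text{ light}}\xi(p)\Big)\ell(z).$$

The *record* $R_j$ holds the first $r_j$ heavy transitions of $\mathbf z$. It also holds the $r_j$ heavy pairs of $\mathbf p\times\mathbf z$ with the largest $d$. Multiplicities count, and ties are broken by a fixed order. For any state $s'$, any possible record $R$, and any $k_j$-sample $\sigma$, define

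$$\Psi_{j,s',R,\sigma}(\mathbf p)=\mathbb E_{\mathbf z'\sim\sigma}V_{i+1}\Big(s',\ x(\mathbf p)+\sum_{(p,z)\in R}\xi(p)\ell(z)+\sum_{z\in R}\zeta_j^{\mathbf p}(z)+\sum_{z\in\mathbf z'\text{ light}}\zeta_j^{\mathbf p}(z)\Big).\tag{4}$$

The parameters are chosen in the order

$$r_1,k_1,\tau_1,\ \dots,\ r_B,k_B,\tau_B,\ k_0,\ q,\ k_*,\ \theta.$$

Each integer, and the reciprocal of each threshold, will be moderate.

**Step 1: A typical first stream.** Apply (2) and (3), with $\theta\le1/L'$. Except with probability $O(BN)e^{-L'}$, we have $m(\mathbf p)\le3$, and the following hold at every level $j$:

- Each $z\in Z$ forms at most $2/\tau_{j-1}+L'$ heavy pairs with $\mathbf p$.
- Each light $z$ has $\|\zeta_j^{\mathbf p}(z)\|\le(3+L')\tau_j$.

Call such a multiset $\mathbf p$ *typical*.

**Step 2: Replaying the second stream.** Fix a typical $\mathbf p$ and any policy. Put $W(z)=e(z)+\sum_{p\in\mathbf p}d(p,z)$. By (3), $W$ has mass at most $4$.

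Let $X_j$ be the sum of $x(\mathbf p)$, the terms $\xi(p)\ell(z)$ of all heavy pairs, and the terms $\zeta_j^{\mathbf p}(z)$ of all heavy or light $z\in\mathbf z$. Each term $x_0\ell(z)$ or $\xi(p)\ell(z)$ of $X$ is missing from $X_j$ for at most two values of $j$. Therefore

$$\frac1B\sum_j\|X-X_j\|\le\frac{2W(\mathbf z)}B.$$

The number of heavy items contributed by $z$ has mass at most $4/\tau_{j-1}$. It is also bounded by $1+2/\tau_{j-1}+L'$. By the second bound in (2), a moderate $r_j$ ensures that

$$\mathbb E\big[(1+W(\mathbf z))\mathbf 1\{R_j\text{ omits a heavy item}\}\big]\le\delta.$$

Both $V_{i+1}(s',X_j)$ and $\Psi_{j,s',R_j,\sigma}(\mathbf p)$ are $O(1+W(\mathbf z))$, so this event costs $O(\delta)$.

Now fix $s'$ and $R$, and let $x_R$ be the sum of the first three terms of the vector in (4). The function

$$\mathbf z\mapsto V_{i+1}\Big(s',\ x_R+\sum_{z\in\mathbf z\text{ light}}\zeta_j^{\mathbf p}(z)\Big)$$

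lies in $\mathcal V_{i+1}$, with dominating vector $w+|x_R|+\sum_{p\in\mathbf p}|\xi(p)|$. Its weights are at most $(3+L')\tau_j$. Its scale is at least $1$, and is at most $8+W(\mathbf z)$ for the realized record.

There are $N^{O(r_j)}$ choices of $(s',R)$. Apply the induction hypothesis with parameter $L_j=L'+O(r_j\log N)$. This requires $k_j\ge L_j^a$ and $(3+L')\tau_j\le L_j^{-a}$. Its failure event costs $O(Ne^{-L'})\le\delta$.

Let $\sigma_j$ be independent $k_j$-samples of the second stream. We have shown that, for every policy,

$$\mathbb E\Big|V_{i+1}(s',X)-\frac1B\sum_j\Psi_{j,s',R_j,\sigma_j}(\mathbf p)\Big|=O(\delta).\tag{5}$$

**Step 3: Replaying the first stream in the payoffs.** Fix $j,s',R,\sigma$. For each $\mathbf z'$, the vector in (4) is a constant plus a sum over $p\in\mathbf p$. A dominating vector for it is

$$w\Big(1+\sum_{z\in R}|\ell(z)|+\sum_{z\in\mathbf z'}|\ell(z)|\Big)+\sum_{(p,z)\in R}|\xi(p)\ell(z)|.$$

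Hence $\Psi_{j,s',R,\sigma}\in\mathcal V_{i+1}^+$. Put $W_R=\sum_{z\in R}e(z)+\sum_{(p,z)\in R}d(p,z)$. By (3), the scale $\mu_R$ of this function lies in $[1+W_R,\,2+W_R]$. Provided that $\theta\le\tau_B$, its weight at $p$ is at most

$$2m(p)+\tau_j\sum_{z\in R}e^+(z)\le3r_j\tau_j\mu_R.$$

There are $N^{O(r_j+k_j)}$ choices of $(s',R,\sigma)$, and neither $r_j$ nor $k_j$ depends on $\tau_j$. We may therefore choose $\tau_j$ small enough for Lemma C.4 to apply to all of them at once. For a moderate $k_0$-sample $\sigma_0$ of the first stream, we obtain

$$|\Psi_{j,s',R,\sigma}(\mathbf p)-\bar\Psi_{j,s',R,\sigma}(\sigma_0)|\le\delta(2+W_R)\quad\text{for all }j,s',R,\sigma,\tag{6}$$

except with probability $Be^{-L'}$. The realized records satisfy $W_{R_j}\le W(\mathbf z)$.

**Step 4: A finite MDP.** Consider the MDP whose state $u$ holds the time, the current state, the records $R_1,\dots,R_B$, and $q$ reservoirs per block at each level. Its terminal payoff is the mean of

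$$\frac1B\sum_j\bar\Psi_{j,s',R_j,\sigma_j}(\sigma_0)$$

over $\sigma_j$ drawn from the reservoirs. Let $v^{\mathbf p}$ be its optimal value function, and let $u_0$ be its initial state.

By (3), each $\bar\Psi_{j,s',R,\sigma}(\sigma_0)$ varies by $O(1)$ as $\sigma$ varies. Lemma B.3 therefore applies with a moderate $q$. A policy that observes the reservoirs is a randomized policy, so (5) covers it. For typical $\mathbf p$ satisfying (6), maximizing over policies gives

$$|\Phi(\mathbf p)-v^{\mathbf p}(u_0)|=O(\delta).\tag{7}$$

The logarithm of the number of states is moderate. Once $\sigma_0$ is fixed, this MDP depends on $\mathbf p$ only through the pairs inserted into its records.

**Step 5: Replaying the first stream in the transitions.** Fix a value of $\sigma_0$. From state $u$ under action $y$, draw $z\sim P(\cdot\mid y)$. Let $u_z$ be the random next state before any pairs are inserted. Let $u_z\oplus\mathbf p$ be the state after the heavy pairs $(p,z)$, $p\in\mathbf p$, are inserted. For a function $v$ on states, put

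$$\Xi_{v,u,y}(\mathbf p)=n\,\mathbb E\big[v(u_z\oplus\mathbf p)-v(u_z)\big].$$

The Bellman equation reads

$$v^{\mathbf p}(u)=\max_y\Big\{\mathbb E\,v^{\mathbf p}(u_z)+\tfrac1n\,\Xi_{v^{\mathbf p},u,y}(\mathbf p)\Big\}.$$

For any sample $\sigma$ of the first stream, including $\mathbf y$ itself, define $v^\sigma$ by the same recursion with $\bar\Xi(\sigma)$ in place of $\Xi(\mathbf p)$. This is the value of the MDP that uses a fresh replay at every step.

All these Bellman operators are nonexpansive, and there are $n$ steps. This gives a *comparison rule*. If the $\Xi$-terms of two recursions differ by at most $\delta'$ when both are evaluated at the solution of one of them, then the two solutions differ by at most $\delta'$.

Inserting a pair $(p,z)$ evicts from each record at most one pair, of no larger $d$. It therefore changes the terminal payoff by at most $2Gd(p,z)$. Insertion commutes with all later updates, so by backward induction every $v^\sigma$ has the same property.

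Consequently, $\Xi_{v^\sigma,u,y}$ is a local sum over $z$, with sets

$$Z_z=\{p:\ d(p,z)>\tau_Be^+(z)\}.$$

By (3), it is $(2/\tau_B)$-smooth with weight $2Gm$. Also by (3), $n\Pr_z[\mathbf p\text{ meets }Z_z]\le m(\mathbf p)/\tau_B$. Hence, for any $v$ and $v'$,

$$|\Xi_{v,u,y}(\mathbf p)-\Xi_{v',u,y}(\mathbf p)|\le2\|v-v'\|_\infty\,m(\mathbf p)/\tau_B.\tag{8}$$

We now apply Lemma B.1 twice. Each application includes a union bound over $u$, $y$ and all values of $\sigma_0$, and fails with probability at most $e^{-L'}$.

First, condition on the first stream and apply part (a) to $\Xi_{v^{\mathbf y},u,y}$. For a moderate $k_*$-sample $\sigma_*$, the comparison rule gives

$$\|v^{\sigma_*}-v^{\mathbf y}\|_\infty\le\delta\tau_B.\tag{9}$$

Second, apply part (b) to $\Xi_{v^\sigma,u,y}$ for all $N^{k_*}$ possible values of $\sigma$. These functions are fixed before the stream is drawn. If $1/\theta$ is a sufficiently large moderate number, then in particular

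$$|\Xi_{v^{\sigma_*},u,y}(\mathbf p)-\bar\Xi_{v^{\sigma_*},u,y}(\mathbf y)|\le\delta.$$

By (8) and (9), replacing $v^{\sigma_*}$ by $v^{\mathbf y}$ in this inequality costs at most $6\delta+2\delta$. The comparison rule gives $\|v^{\mathbf p}-v^{\mathbf y}\|_\infty\le9\delta$. Together with (7) and (9), this yields

$$|\Phi(\mathbf p)-v^{\sigma_*}(u_0)|=O(\delta),$$

except with probability $O(BN)e^{-L'}$.

The number $v^{\sigma_*}(u_0)$ depends on the stream only through $\sigma_0$ and $\sigma_*$. The union bounds in this step covered every value of $\sigma_0$, so we may take $\sigma_0$ to be a subsample of $\sigma_*$. Applying Lemma B.2 and rescaling $\delta$ completes the induction. □

### C.4 Proof of Theorem 4.2

We claim that, for every fixed $\delta>0$, Plan$_i(s,x)$ can be run in time $\exp((\log N)^{a})$, with $a=a(\kappa,\eta,\delta)$, so that two things hold with high probability:

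- Its returned value is within $O(\delta)\|x\|$ of $V_i(s,x)$.
- Its returned policy attains the maximum in (1) within $O(\delta)\|x\|$.

Take $L=2\log N+\log(1/\delta)$. For each $s'$, the function $\Phi(\mathbf z)=V_{i+1}(s',x+x\ell(\mathbf z))$ lies in $\mathcal V_{i+1}$ with $w=|x|$. Proposition C.5 allows us to take the thresholds and $k$ from Lemma C.3. The payoff $g(s',R,\sigma)$ in Algorithm 1 is then $\Phi^\sigma(R)$.

Under every policy, each of the following four changes costs $O(\delta\mu)$ in expectation.

1. Replace $\Phi$ by $\Phi^\sigma$. This is Lemma C.3, summed over $s'$.
2. Keep only $r$ recorded transitions. The indicator of $m(z)>\theta_B\mu$ has mass at most $1/\theta_B$, so by (2) a moderate $r$ suffices.
3. Draw $\sigma$ from the reservoirs. Since $g$ varies by $O(\mu)$ in $\sigma$, Lemma B.3 gives a moderate $q$.
4. Estimate each $g$ within $O(\delta)(\mu+m(R))$. The averaged quantities vary by $O(N\mu)$, so Hoeffding's inequality applies, with the recursive calls run at a smaller constant accuracy.

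The cost of each estimate is logarithmic in its inverse failure probability, so all estimates can be made to succeed together. The MDP and the table of payoffs have quasi-polynomial size, and the recursion has constant depth $K$. This proves the claim.

A failed call loses only $O(\|x\|)$. Under $P$, the expected norm of $x$ is always at most $G$ times its initial norm. The acting policy therefore loses $O(\delta)$ over the $K$ epochs of (1). For small enough $\delta$, Lemma C.1 shows that it maximizes $\lambda^\top\mathbf J$ within $5\eta$.

Finally, run multiplicative weights (Freund & Schapire, 1999) for $T=O(\log(2M)/\eta^2)$ rounds. In round $t$, let $\pi_t$ be the policy for $\lambda_t$, and estimate $\mathbf J(\pi_t)$ within $\eta$ by simulation. The average regret is $O(\eta)$, so the uniform mixture $\hat\pi$ satisfies

$$\operatorname{mar}_{\mathbf u}(\hat\pi)\ge\frac1T\sum_t\lambda_t^\top(\mathbf J(\pi_t)-\mathbf u)-O(\eta)\ge\sup_\pi\operatorname{mar}_{\mathbf u}(\pi)-O(\eta).$$

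Rescaling $\eta$ proves the first statement.

A convex combination of client-level returns has the form $\sum_c\alpha_cJ_c$, where $\alpha\in\Delta_C$ and each $J_c$ has rewards in $[0,1]$. Starting from $x_c=\alpha_c\rho_c(s_0)$ therefore proves the client-level statement as well. □

## D Proof of the Lower Bound

We use the standard consequence of randomized ETH obtained from sparsification (Impagliazzo et al., 2001), Dinur's (2007) PCP theorem, and degree reduction (Papadimitriou & Yannakakis, 1991). There are constants $d,\delta_0,c_0>0$ for which the following problem has no randomized algorithm running in time $2^{m/(\log m)^{c_0}}$. The input is a 3-CNF formula with $m$ variables, each occurring between $1$ and $d$ times. The task is to distinguish satisfiable formulas from those in which every assignment violates at least a $\delta_0$ fraction of the clauses.

**Setup.** Put $q=\lceil\sqrt m\rceil$. Pad the variables and divide them into $q$ *rows* of size $q$. Each clause shares a row with fewer than $3dq$ other clauses. Greedy coloring therefore divides the clauses into $3dq$ *columns*, such that no two clauses in a column touch the same row. There are at least $q^2/12$ clauses.

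Set

$$\delta_1=\frac{\delta_0}{36d},\qquad D=\lceil2/\delta_1\rceil,\qquad\epsilon=\frac1{Dq},\qquad\gamma=1-\frac1q.$$

A client is a triple $(b,g,h)$. Here $b$ is a secret bit and $g\in[Dq]^q$. The function $h$ assigns a key bit to every literal and every row, and ranges over a $(2q+1)$-wise independent uniform family of size $2^{O(q\log q)}$. All triples occur once.

An episode has four stages.

1. For $i=1,\dots,q$, the policy assigns the variables of row $i$. The next state shows a uniform tag in $[Dq]$ and $q+1$ bits. If the tag equals $g_i$, the row is *live*, and the bits are $b\oplus h(\cdot)$ evaluated at the $q$ literals made true and at the row itself. Otherwise the bits are uniform.
2. A uniform column is shown, and the policy selects one literal from each of its clauses. The *request* for a row is the selected literal in that row, if there is one, and otherwise the row itself.
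3. The policy waits. At each step, with probability $\epsilon$, it moves to a state showing $g$ and the keys of the $q$ requests.
4. The policy guesses $b$ and enters an absorbing state, whose reward is $1$ if the guess is correct. All other rewards are zero.

Any two kernels differ by at most $2\epsilon$ in total variation, so Assumption 4.1 holds with $\kappa=2/D\le1$. The size satisfies $2^q\le N\le2^{O(q\log q)}$.

The duration of the episode is independent of the client and of the actions. The bounds below hold for every duration. They thus translate into bounds on the return, after multiplication by the known constant $\mathbb E\gamma^{\text{duration}}=\Omega(1/D)$.

Rows are live independently with probability $\epsilon$, and independently of the displayed tags. Let $p_1\ge1/(2D)$ be the probability of exactly one live row. Let $p_2\le1/(2D^2)$ be the probability of more than one.

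**Completeness.** Play a satisfying assignment and select true literals. If some row is live, $g$ identifies it, and its requested key reveals $b$. The guess is correct with probability at least $(1+p_1)/2$.

**Soundness.** With no live row, the history is independent of $b$. Now condition on exactly one live row. Its $q+1$ keys are distinct, so all the bits shown in Stage 1 are uniform. The live row is therefore uniform and independent of the assignment, the column, and the selected literals.

Every violated clause forces a false request in one row of its column. Distinct clauses give distinct row–column pairs. Hence the live row has a false request with probability at least

$$\frac{\delta_0q^2/12}{3dq^2}=\delta_1.$$

In that case, the $q$ requested keys are distinct from the $q+1$ keys that mask $b$. By $(2q+1)$-wise independence, each such history is equally likely under both values of $b$. The guess is therefore correct with probability at most

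$$\frac{1+p_1(1-\delta_1)+p_2}{2}.$$

The two cases differ by at least $1/(4D^2)$, so their optimal returns differ by an absolute constant. Take $\eta_0$ smaller than half this constant. Simulating an $\eta_0$-optimal policy for a constant number of episodes, each of $O(q)$ steps, then decides the formula. The running time in Theorem 4.3 is $\exp(O(m(\log m)^{2-c_1}))$, which contradicts randomized ETH for $c_1=c_0+3$. □
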